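# Adaptive first-order methods cannot compete with the best restart schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many oracle calls a first-order method needs to match Nesterov's method with restart times chosen in hindsight. Consider smooth convex problems of unrestricted dimension, with the Lipschitz constant of the gradient and the initial distance normalized to one. Suppose that one of the $\mathcal S$ schedules with at most $T$ iterations and $r$ restarts reaches accuracy $\varepsilon$ from the given starting point. We show that the randomized complexity is of order at most $\min\{\mathcal S,\varepsilon^{-1/2}\}$ and at least $\min\{\mathcal S^c,\varepsilon^{-1/2}\}$, where $c>0$ is an absolute constant. In particular, well-timed restarts can find an exact solution in $\mathcal O(\log(1/\varepsilon))$ iterations on a class of problems for which every first-order method needs $\Omega(\varepsilon^{-1/2})$ calls. For fixed $r$, and $\varepsilon$ sufficiently small in terms of $T$ and $r$, the complexity is $\Theta(T^{r+1})$, the cost of trying every schedule. An exponential gap, with a smaller power of $1/\varepsilon$, persists for nonnegative least squares.

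## 1 Introduction

Nesterov's method [13] and its composite form FISTA [3] have the optimal worst-case rate for smooth convex minimization, but their speed on a given problem depends strongly on how momentum is managed. Monteiro, Ortiz and Svaiter [11] choose the acceleration parameters greedily and compare several restart rules. One of them, AA-R2, allows only logarithmically many restarts. Related rules were proposed by O'Donoghue and Candès [14].

The ideal behind such rules is to do, on each instance, about as well as the best choice for that instance. For unconstrained quadratics this is attainable. Every schedule stays in the same Krylov subspace, over which the conjugate gradient method minimizes. *We show that the ideal is unattainable for smooth convex functions, even up to a polynomial loss, and that it already fails for nonnegative least squares (NNLS), one of the test classes of [11].* The lower bounds hold for all randomized first-order methods, whether or not they use restarts.

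Our results concern high-dimensional problems and a given starting point.

1. The better of two naive strategies, never restarting and trying all $\mathcal S$ schedules, is optimal up to constant factors and the exponent of $\mathcal S$ (Theorem 3.4). The gap between hindsight and adaptivity can be $\mathcal O(\log(1/\varepsilon))$ against $\Omega(\varepsilon^{-1/2})$, and neither order can be improved.
2. With a fixed number $r$ of restarts and sufficiently high accuracy, exhaustive search is optimal up to a constant depending on $r$ (Theorem 3.5).
3. For NNLS, the gap can be $\mathcal O(\log(1/\varepsilon))$ against $\varepsilon^{-\Omega(1)}$ (Theorem 4.4).

Existing restart theory [15, 16, 19] and the restart-free method of [9] adapt to growth conditions. They match, or nearly match, the *guarantee* of a tuned method. Subgame perfect methods [6] optimize the worst case consistent with the observed history. Lower bounds for tuned schemes, such as [10], fix the parameters before the function is chosen. Here the benchmark is the *actual result* of the best schedule, as in algorithm selection [7]. We know of no earlier oracle lower bound against this benchmark for restarts.

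Several tools are borrowed. We use the hard function of [12], smoothed in the spirit of [8] and randomly rotated as in [18]. Storing an answer at a hidden address resembles the cheat sheets of [1]. That momentum amplifies small perturbations was shown in [2]. Section 4 uses the Wishart decomposition of [4], planting in Gaussian noise as in [17], and the view of proximal gradient steps as network layers from [5]. The new part is to make the restart times spell out the address, and to make the unmodified method retrieve the answer.

Section 2 defines the comparison and gives a general way of hiding an answer in a convex function. Section 3 treats smooth convex functions, and Section 4 treats NNLS. Section 5 explains why the starting point matters.

### 1.1 Notation

Norms are Euclidean or spectral unless marked otherwise, $\|x\|_H^2=x^THx$, and $[\cdot]_+$ is the componentwise positive part. The indicator of a set $P$ is $\delta_P$. For a proper closed convex $\psi$, we write $\operatorname{env}\psi(x)$ and $\operatorname{prox}_\psi(x)$ for the minimum and the minimizer of $\psi+\frac12\|\cdot-x\|^2$. The function $\operatorname{env}\psi$ is convex, has the same minimizers as $\psi$, and has the 1-Lipschitz gradient $x-\operatorname{prox}_\psi(x)$.

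## 2 A generic framework for comparing adaptive and tuned methods

We consider the problem $f_*:=\min\{f(x):x\in X\}$ under two conditions:

**C.1)** $f:\mathbb R^d\to\mathbb R$ is convex with 1-Lipschitz gradient, and $X$ is $\mathbb R^d$ or $\mathbb R^d_+$;

**C.2)** the starting point $u_0\in X$ is within distance one of an optimal solution.

An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)-f_*\le\varepsilon$. For a general Lipschitz constant $L$ and distance $d_0$, rescaling replaces $\varepsilon$ by $\varepsilon/(Ld_0^2)$.

Let $a_1=1$ and $a_{j+1}=\frac12\big(1+\sqrt{1+4a_j^2}\,\big)$. Put $\beta_0=0$ and $\beta_j=(a_j-1)/a_{j+1}$ for $j\ge1$.

**Restarted FISTA**

0) Let a *schedule* $(n_1,\dots,n_l)$ of positive integers be given, and set $u=u_0$ and $i=1$;

1) (run $i$) set $y_{-1}=y_0=u$ and, for $j=0,\dots,n_i-1$, compute
$$\tilde x_j=y_j+\beta_j(y_j-y_{j-1}),\qquad y_{j+1}=P_X(\tilde x_j-\nabla f(\tilde x_j)),$$
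where $P_X$ is the projection onto $X$;

2) set $u=y_{n_i}$; if $i=l$, output $u$; otherwise increase $i$ by one and go to step 1.

**end**

The schedule has *length* $\sum_i n_i$ and $l-1$ *restarts*. A run of length $n$ from $u$ satisfies the standard estimate (see [11, Lemma 2.4 and (17)])
$$f(y_n)\le f(z)+2\|z-u\|^2/n^2\qquad\forall z\in X.\tag{1}$$

A *method with $k$ queries* evaluates $(f,\nabla f)$ at $k$ adaptively and possibly randomly chosen points of $\mathbb R^d$, and then outputs a point. Its memory and computation are unrestricted.

For $T>r\ge0$, consider the instances with $X=\mathbb R^d$ that satisfy C.1 and C.2 and on which some schedule of length at most $T$, with at most $r$ restarts, outputs an $\varepsilon$-solution. Let $\mathcal N(T,r,\varepsilon)$ be the least $k$ such that, in every dimension, some method with $k$ queries finds an $\varepsilon$-solution of each such instance with probability at least $1/2$. The method may depend on $T$, $r$ and $\varepsilon$.

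The number of these schedules is
$$\mathcal S(T,r)=\sum_{j=1}^{r+1}\binom Tj\le\min\Big\{2^T,\Big(\frac{eT}{r+1}\Big)^{r+1}\Big\}.$$
Each extends a shorter, possibly empty, schedule by one step. Hence all outputs can be computed and compared with two queries per schedule. Together with (1), this gives
$$\mathcal N(T,r,\varepsilon)\le\min\big\{2\mathcal S(T,r),\ \lceil\sqrt{2/\varepsilon}\,\rceil\big\}.\tag{2}$$

We need some facts about motion under a constant unit force. Put $v_1=1$, $v_{j+1}=\beta_jv_j+1$ and $E(n)=\sum_{j\le n}v_j$. Thus a run of length $n$ on the function $-x$ advances by $E(n)$.

**Lemma 2.1.** *We have $\beta_1=0$ and $\beta_2>1/4$, and $\max\{1/5,1-4/j\}\le\beta_j<1$ for $j\ge2$. Also $\max\{1,j/4\}\le v_j\le j$ and $n^2/8\le E(n)\le n^2$.*

*Proof.* Since $a_j+\frac12\le a_{j+1}\le a_j+1$, we have $a_j\ge(j+1)/2$ and $\beta_j\ge1-2/(a_j+1)$. Direct computation gives $\beta_2=0.28\ldots$. The identity $a_j^2=a_{j+1}^2-a_{j+1}$ yields $v_j\ge a_j/2$ by induction. The rest is immediate. ∎

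When $f=\operatorname{env}\psi$ and $X=\mathbb R^d$, a FISTA step is $y_{j+1}=\operatorname{prox}_\psi(\tilde x_j)$. We will often use the following evident principle.

**(P)** If $\psi\ge\psi'$ and the two agree at $\operatorname{prox}_{\psi'}(x)$, then they have the same proximal point and the same envelope value at $x$.

We now describe the hard functions. The data are a proper closed convex $\psi_0:\mathbb R^D\to[0,\infty]$, a finite family of affine functions $(\ell_\sigma)_{\sigma\in\Sigma}$, numbers $h,\kappa,\rho,R>0$ and an integer $k\ge0$. We require:

**C.3)** $|\Sigma|\ge8(k+1)$, and the sets $C_\sigma=\{z:\psi_0(z)\le\ell_\sigma(z)+2h\}$ are pairwise disjoint.

Set
$$K=k+2,\quad b=\frac{\rho}{\sqrt K},\quad G=\frac b{8K},\quad b_i=b-4(i-1)G,\quad \nu=\min\Big\{G,\frac h{\kappa\sqrt K}\Big\}.$$
For orthonormal $e_1,\dots,e_K\in\mathbb R^{D'}$, let $\bar e=K^{-1/2}\sum_ie_i$ and
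$$\chi(p)=G\max_i\,[b_i-\langle e_i,p\rangle]_+,\qquad P=\{p:\|p\|\le R,\ \langle e_i,p\rangle\ge-\nu\ \ \forall i\}.$$
Finally, define
$$\psi_\sigma(z,p)=\max\{\psi_0(z),\ \ell_\sigma(z)+h-\kappa\langle\bar e,p\rangle\}+\chi(p)+\delta_P(p)\ \ge\ 0.\tag{3}$$
We call the second entry of the maximum the *trigger*. Its gradient contains the direction $\bar e$ that solves the hard problem $\min\chi$.

**Proposition 2.2.** *Assume C.3. Let $D'$ be large enough, and let $\sigma$ and the orthonormal frame $(e_i)$ be independent and uniformly distributed. Then the output $x$ of any method with $k$ queries to $\operatorname{env}\psi_\sigma$ satisfies $\operatorname{env}\psi_\sigma(x)>\rho^2/(32K^2)$ with probability at least $3/4$.*

*Proof.* Fix the internal randomness of the method, and regard its output as query $k+1$. Let $\chi_i$ be obtained from $\chi+\delta_P$ by keeping the ball, the pieces $j\le i$ and the linear constraints $j<i$. Consider a simulation in which query $i$ is answered with the envelope of $\psi_0(z)+\chi_i(p)$.

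In the simulation, query $i$, say $(z,p)$, depends only on $e_1,\dots,e_{i-1}$. Let $p^\perp$ be the component of $p$ orthogonal to these vectors. Given them, each $e_j$ with $j\ge i$ is uniform on a sphere of dimension at least $D'-K$. By Chebyshev's inequality and a union bound, for large $D'$ we have, with probability at least $7/8$,
$$|\langle e_j,p\rangle|\le\frac{\nu\|p^\perp\|}{R+G}\qquad\text{for all queries $i$ and all }j\ge i.$$

Assume this event and let $y=\operatorname{prox}_{\chi_i}(p)$. Optimality gives $(1+\lambda)y=p+\sum_{j\le i}\alpha_je_j$ with $\lambda\ge0$ and $\alpha_i\in[0,G]$. Hence $\|p^\perp\|\le(1+\lambda)(R+G)$, and so
$$-\nu\le\langle e_i,y\rangle\le\nu+G,\qquad |\langle e_j,y\rangle|\le\nu\quad(j>i).$$
Thus $y\in P$, and at $y$ no piece $j>i$ exceeds piece $i$. Therefore $\chi_i(y)=\chi(y)+\delta_P(y)$.

The simulation does not depend on $\sigma$. By C.3, with probability at least $7/8$ none of its $k+1$ points $\operatorname{prox}_{\psi_0}(z)$ lies in $C_\sigma$. On $P$ the trigger is at most $\ell_\sigma+2h$, so it is then below $\psi_0$ at all simulated proximal points.

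On both events, (P) shows that the simulation is the true execution. For $i=k+1$ we obtain
$$\operatorname{env}\psi_\sigma(x)\ge\chi(y)\ge G(b_K-\nu)>Gb/4=\rho^2/(32K^2).\qquad∎$$

Two remarks about restarted FISTA on these functions will be needed. We always start at the origin, and $\psi_0$ will be finite except possibly for the indicator of a halfspace.

First, omit $\delta_P$ from (3). In each step, the subdifferential of the maximum gives the trigger a *weight* $\theta\in[0,1]$. The weight is $0$ if the trigger is strictly below $\psi_0$ at the new iterate, and $1$ if it is strictly above. If $\tilde p$ and $p^+$ are the extrapolated and new values of $p$, then
$$\langle e_i,p^+-\tilde p\rangle=\theta\kappa/\sqrt K+\alpha_i,\qquad\alpha_i\ge0,\quad\sum\nolimits_i\alpha_i\le G.\tag{4}$$
In particular, every $\langle e_i,p\rangle$ is nondecreasing along the iterates.

Second, the norms of these iterates depend neither on the frame nor on $D'$. We always take $R$ larger than $\rho$ and than these norms, for the finitely many schedules in use. By (P), the term $\delta_P$ then has no effect on the iterates.

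## 3 The price of adaptivity for smooth convex functions

The next lemma shows that overshooting a kink records the restart times. The *marks* of a schedule $(n_1,\dots,n_l)$ are $q_0=0$ and $q_i=q_{i-1}+E(n_i)$.

**Lemma 3.1.** *Let $0<\tau\le q_l$, and apply the schedule from $0$ to the envelope of $x\mapsto[\tau-x]_+$. The iterates are nondecreasing, and the output $x$ satisfies $x\ge\tau$. Moreover:*

*a) if $q_i\le\tau\le q_i+1$ for some $i$, then $x=\tau$;*

*b) if $|\tau-q_i|>2$ for all $i$, then $x\ge\tau+1/25$;*

*c) if $\tau=q_{i-1}+E(j)$ with $2\le j<n_i$, then $x>\tau$.*

*Proof.* A step maps $\tilde x$ to $\tilde x+1$ if $\tilde x+1\le\tau$, and to $\max\{\tau,\tilde x\}$ otherwise. So the iterates move under a unit force until they reach $\tau$, and by momentum alone afterwards.

In a), the iterate lands on $\tau$ in the last or the first step of a run, and stays there because $\beta_0=\beta_1=0$. In c), it lands on $\tau$ with a positive increment, and $\beta_j>0$.

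In b), suppose that $\tau$ is reached in step $j$ of run $i$. Since $E(2)=2$, we have $j\ge3$, and the increment in that step is at least $\beta_{j-1}v_{j-1}\ge1/5$. If $j<n_i$, the next increment is at least $1/25$. If $j=n_i$, the iterate is at least $q_i-1>\tau+1$. ∎

In the main construction, the restarts first write the address $\sigma$. A long final run then builds up momentum and touches the trigger once. Momentum turns this small push into a displacement comparable to the initial distance, which is why no logarithmic factor is lost in the accuracy.

**Proposition 3.2.** *Let $m\ge1$, $M\ge4$ and $k$ be integers, and put $n=3200(m+1)M^3$ and $c_0=2^{-57}$. Assume that $n^{3/2}\le k$ and $8(k+1)\le M^{m/4}$. Then there is a distribution of unconstrained instances satisfying C.1 and C.2 such that:*

*a) each is solved exactly by a schedule with $m$ restarts and length at most $3n$;*

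*b) every method with $k$ queries has error greater than $c_0/k^2$ with probability at least $3/4$.*

*Proof.* **The schedules.** A Hamming ball of radius $m/4$ in $\{0,\dots,M-1\}^m$ has at most $2^mM^{m/4}\le M^{3m/4}$ points. Greedy selection therefore gives a set $\Sigma$ of at least $M^{m/4}$ words, any two of which differ in at least $m/4$ places.

For $\sigma\in\Sigma$, put $\pi_0=0$ and $\pi_i=200M(2Mi+\sigma_i)$. For $i=1,\dots,m$, let $n_i$ be the largest integer with $q_{i-1}+E(n_i)\le\pi_i$. We claim that
$$1\le n_i\le80M,\qquad \pi_i-100M<q_i\le\pi_i.\tag{5}$$
Indeed, by induction $1\le\pi_i-q_{i-1}\le800M^2$. Lemma 2.1 then gives $n_i\le80M$ and $\pi_i-q_i<v_{n_i+1}\le100M$.

The schedule of $\sigma$ is $(n_1,\dots,n_m,2n)$. Its first $m$ runs have total length at most $n$.

Let $J=400(m+1)M^2$, so that $n=8JM$. Define the $m$-element set
$$Z_\sigma=\{\lceil q_1\rceil,\dots,\lceil q_m\rceil\}\subset\{1,\dots,J\}.$$
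Distinct pairs $(i,\sigma_i)$ give distinct positive multiples $\pi_i$ of $200M$. By (5), if $\sigma'\ne\sigma$, then at least $m/4$ elements of $Z_{\sigma'}$ are at distance more than $2$ from all the marks $q_0,\dots,q_m$ of $\sigma$.

**The function.** Let $z=(x,s)\in\mathbb R^J\times\mathbb R$, and set
$$\mu=\sqrt m/n,\quad S=\mu E(n),\quad h=m/2000,\quad\kappa=2\sqrt m,\quad\rho=2^{-22}n\sqrt m.$$
Define
$$F(z)=\sum_{\tau=1}^J[\tau-x_\tau]_++\mu(S-s),\qquad \ell_\sigma(z)=-\frac12\sum_{\tau\in Z_\sigma}(x_\tau-\tau)+(\mu-\sqrt m)(S-s),$$
$$\psi_0=\max\Big\{F,\ \max_{\sigma'\ne\sigma''}\frac{\ell_{\sigma'}+\ell_{\sigma''}}2+3h\Big\}+\delta_{\{s\le S\}}.$$
Then $\psi_0\ge0$. The pieces indexed by pairs force the sets $C_\sigma$ to be disjoint, so C.3 holds. We also have
$$\Delta_\sigma:=F-\ell_\sigma\ \ge\ \frac12\sum_{\tau\in Z_\sigma}|x_\tau-\tau|+\sqrt m\,(S-s),\tag{6}$$
with equality when $x_\tau\ge\tau$ for all $\tau$.

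We follow the schedule of $\sigma$ on (3) with the pair pieces deleted, and restore them at the end. All forces on $x$ are nonnegative, so each $x_\tau$ is nondecreasing. The trigger lies strictly below $F$ exactly when $\Delta_\sigma+\kappa\langle\bar e,p\rangle>h$.

**Before step $n$ of the last run.** Without the trigger, $s$ moves under the force $\mu$ and satisfies
$$s\le\mu(q_m+E(n-1))\le S-\mu(v_n-J)\le S-\sqrt m/8.$$
Hence $\Delta_{\sigma'}\ge m/8>h$ for every $\sigma'\in\Sigma$, and by (P) the trigger has no effect.

Since $E(n-2)>J+2$, Lemma 3.1 applies to all coordinates, with the last run cut after $n-2$ or $n-1$ steps. After step $n-1$, therefore, $x_\tau\ge\tau$ for all $\tau$, and the coordinates in $Z_\sigma$ are at rest at $x_\tau=\tau$. From then on,
$$\Delta_{\sigma'}\ge\frac12\cdot\frac m4\cdot\frac1{25}=\frac m{200}\qquad\forall\sigma'\ne\sigma.\tag{7}$$

**Step $n$.** Let $\theta$ be the weight of the trigger. If $\theta>0$, then (4) and (6) give $\kappa^2\theta\le\kappa\langle\bar e,p\rangle\le h$. Thus $\theta\le1/8000$ in any case. In particular $\theta<1$, so the new iterate satisfies
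$$h\le\Delta_\sigma+\kappa\langle\bar e,p\rangle.\tag{8}$$

At this iterate, $x_\tau=\tau+\theta/2$ for $\tau\in Z_\sigma$, and
$$s=\min\{S,\ \mu(q_m+E(n))-\theta\sqrt m\}\ge S-\theta\sqrt m.$$
Hence $\Delta_\sigma\le5\theta m/4$.

At most $2n$ steps have been taken, so the terms $\alpha_i$ in (4) have contributed at most $(2n)^2G/\sqrt K$ to $\langle\bar e,p\rangle$. Therefore
$$\kappa\langle\bar e,p\rangle\le4\theta m+2^{-22}mn^3/K^2\le4\theta m+h/2.$$
Substituting in (8) gives $\theta\ge2^{-15}$.

**The remaining $n$ steps.** Consider these steps without the trigger. Since $\beta_n\ge1/2$, the term $\kappa\langle\bar e,p\rangle$ exceeds its value at step $n$ by at least $\kappa^2\theta/2=2\theta m$. By (6), $\Delta_\sigma$ falls below its value at step $n$ by at most $\theta m$. So (8) holds strictly from now on, and by (P) these are the true steps.

The increment of $s$ in step $n$ was at least $(1/8-\theta)\sqrt m$. Hence $s=S$ after the next step, and it stays there.

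By (4) and Lemma 2.1, each of the $n$ remaining increments of $\langle e_i,p\rangle$ is at least
$$(1-4/n)^n\,\theta\kappa/\sqrt K\ge2^{-22}\sqrt{m/K}.$$
At the end, $\langle e_i,p\rangle\ge b$ for all $i$. Thus $\chi=0$, $F=0$, and the trigger is negative.

**Conclusion.** A pair piece lies below $F$ whenever $\Delta_{\sigma'}+\Delta_{\sigma''}>6h$. This holds at all iterates, by the bound $m/8$ before step $n$ and by (7) afterwards. By (P), restoring the pair pieces changes nothing. The output is a zero of $\psi_\sigma$, which proves a).

The point with $x_\tau=\tau+1$, $s=S$ and $p=\rho\bar e$ is also a zero of $\psi_\sigma$. Its squared norm is at most $J^3+mn^2+\rho^2\le16mn^2$. Rescale $\operatorname{env}\psi_\sigma$ accordingly to obtain C.2. Proposition 2.2 then gives error greater than $\rho^2/(512mn^2K^2)\ge c_0/k^2$ with probability at least $3/4$. ∎

For small $r$ we need a simpler fact.

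**Lemma 3.3.** *For every $k\ge1$, statement b) of Proposition 3.2 holds for a distribution of unconstrained instances satisfying C.1 and C.2, each of which is solved exactly by one run of length at most $12(k+2)$.*

*Proof.* Take $\psi_0=0$, $\ell_\sigma=-3h$ and $\rho=1$. The sets $C_\sigma$ are empty, the trigger is irrelevant, and $p=\bar e$ is optimal. Proposition 2.2 gives b).

Let $\chi'(p)=G\max_i(b_i-\langle e_i,p\rangle)$. As long as the iterates for $\chi$ have $\chi>0$, they are also the iterates for $\chi'$. Since $\operatorname{env}\chi'\le\chi'\le\operatorname{env}\chi'+G^2/2$, inequality (1) with $z=2\bar e$ gives
$$\chi'(y_j)\le-Gb+G^2/2+8/j^2.$$
The right side is negative for $j=12K$. So some iterate up to that one has $\chi=0$. ∎

We can now prove the main result.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that, for all $T>r\ge0$ and $\varepsilon>0$,*
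$$\Big\lfloor c\min\big\{\mathcal S(T,r)^c,\ \varepsilon^{-1/2}\big\}\Big\rfloor\ \le\ \mathcal N(T,r,\varepsilon)\ \le\ \min\big\{2\mathcal S(T,r),\ \lceil\sqrt{2/\varepsilon}\,\rceil\big\}.$$
*The lower bound holds already for instances that an admissible schedule solves exactly.*

*Proof.* The upper bound is (2). Let $Y=\min\{\mathcal S^c,\varepsilon^{-1/2}\}$ and $k=\lfloor\sqrt{c_0}\,Y\rfloor$, where $c\le\sqrt{c_0}$ will be small. We may assume $Y\ge1/c$, so that $k$ exceeds any given absolute constant. Since $\varepsilon\le c_0/k^2$, it suffices to apply Proposition 3.2 or Lemma 3.3 within the budget $(T,r)$. The constants in $\mathcal O(\cdot)$ below do not depend on $c$.

If $r<40$, then $Y\le\mathcal S^c\le2T$. Hence $12(k+2)\le T$, and Lemma 3.3 applies.

If $r\ge40$, put $m=\min\{r,\lceil\ln k\rceil\}\ge40$ and $M=\lceil(16k)^{4/m}\rceil\ge4$. Then $M^{m/4}\ge8(k+1)$. Also $n=\mathcal O(k^{3/10}\ln k)$, so $n^{3/2}\le k$. It remains to check that $3n\le T$. Note that $\ln k\le c\ln\mathcal S\le cT$.

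If $m=\lceil\ln k\rceil$, then $M=\mathcal O(1)$ and $n=\mathcal O(cT)$. Otherwise $m=r\le\ln k\le cT$ and $k\le(eT/r)^{2cr}$. In that case $M^3=\mathcal O(k^{12/r})=\mathcal O(\sqrt{T/r})$, and $n=\mathcal O(\sqrt{rT})=\mathcal O(\sqrt c\,T)$. In both cases $3n\le T$ for small $c$. ∎

With $r=T-1$ we have $\mathcal S=2^T-1$. Thus, for some $T=\mathcal O(\log(1/\varepsilon))$, the promise that restarted FISTA can terminate within $T$ iterations leaves the complexity at $\Theta(\varepsilon^{-1/2})$. By (2), this is false for $T=o(\log(1/\varepsilon))$.

At sufficiently high accuracy, the exponent of $T$ can be determined exactly.

**Theorem 3.5.** *Suppose that $n:=\lfloor T/(5r+5)\rfloor-1\ge1$. Then there is $\varepsilon_0(T,r)>0$ such that, for $0<\varepsilon\le\varepsilon_0(T,r)$,*
$$\lfloor n^{r+1}/8\rfloor\le\mathcal N(T,r,\varepsilon)\le2\Big(\frac{eT}{r+1}\Big)^{r+1}.$$
*In this range of $\varepsilon$, the complexity is $\Theta(T^{r+1})$ for fixed $r$, and $T^{\Theta(\log T)}$ for $r=\lceil\log_2T\rceil$.*

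*Proof.* Only the lower bound needs proof. Let $\Sigma=\{2,\dots,n+1\}^{r+1}$ and $k=\lfloor|\Sigma|/8\rfloor-1$, which we may assume nonnegative. Let $\mathcal T$ be the set of positive marks of the members of $\Sigma$, viewed as schedules. Put $S=(r+1)(n+1)^2+1\ge\max\mathcal T+1$. For $z=((x_\tau)_{\tau\in\mathcal T},s)$, define
$$F_\eta(z)=\sum_{\tau\in\mathcal T}[\tau-x_\tau]_++S-s+\eta\|z\|^2,\qquad\psi_0=[F_\eta]_+.$$
To $\sigma$ we assign the schedule $(\sigma_1,\dots,\sigma_r,\,4(r+1)(n+1)+1)$, of length at most $T$. Apply it to $\operatorname{env}\psi_0$, and let $z^\sigma$ be the iterate after $\sigma_{r+1}$ steps of the last run.

First let $\eta=0$. By (P), while $\tilde s+1<S$, the variable $s$ moves under a unit force and each $x_\tau$ moves as in Lemma 3.1. Once $\tilde s+1\ge S$, we have $\tilde x_\tau\ge\tau$ for all $\tau$, and the steps are those for $[S-s]_+$. By Lemma 2.1, $s$ reaches $S$ after the iterate $z^\sigma$ and before the final step, and it then overshoots. Thus $F_0>0$ at $z^\sigma$ and $F_0<0$ at the output.

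The points $z^\sigma$ are distinct. Indeed, suppose that $\sigma$ and $\sigma'$ first differ in place $i$, with $\sigma_i<\sigma_i'$, and let $\tau$ be the $i$-th mark of $\sigma$. By Lemma 3.1(a) and (c), $x_\tau=\tau$ at $z^\sigma$ and $x_\tau>\tau$ at $z^{\sigma'}$.

Proximal points depend continuously on the point and on the function, under locally uniform convergence of finite convex functions. So the distinctness and the strict inequalities persist for some $\eta>0$, which we fix. Let $\ell_\sigma$ be a supporting affine function of $F_\eta$ at $z^\sigma$. Then $\psi_0-\ell_\sigma\ge\eta\|\cdot-z^\sigma\|^2$, so C.3 holds for small $h$.

Take $\kappa=1$ and, for the moment, omit $\chi$ and $\delta_P$ from (3). For $h=0$, the iterates are those for $\psi_0$, with $p=0$. By continuity, we can fix $h>0$ so that C.3 holds and $F_\eta+h<0$ at the output, for every $\sigma$.

Some step must now give the trigger a positive weight. Otherwise the iterates would pass through $(z^\sigma,0)$, where the trigger strictly exceeds $\psi_0$. By (4), every $\langle e_i,p\rangle$ is positive at the output.

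Finally, restore $\chi$ with a small $\rho>0$. By continuity, the output satisfies $F_\eta+h<0$ and $\langle e_i,p\rangle\ge\rho/\sqrt K$ for all $i$. It is therefore a zero of $\psi_\sigma$. After rescaling, Proposition 2.2 gives $\mathcal N(T,r,\varepsilon)>k$ for all small $\varepsilon$. ∎

## 4 Results for nonnegative least squares

We now take $f(x)=\frac12\|Ax-b\|^2$ and $X=\mathbb R^d_+$, with the same first-order oracle. A quadratic has no local feature in which to hide a trigger. We hide the answer under Gaussian noise instead, and let the projection onto $X$ remove the noise. Throughout this section, $n$ is a sufficiently large integer and $\delta=n^{-8}$.

### 4.1 A hard quadratic

Let $H=n^{-3}\Gamma^T\Gamma+\delta I$, where $\Gamma\in\mathbb R^{(n-1)\times n}$ has independent standard Gaussian entries. Let $p_*$ minimize $q(p)=\frac12p^THp-\delta p_1$. Note that $\|p_*\|\le1$.

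**Lemma 4.1.** *Any algorithm using at most $n/1000-1$ adaptive products with $H$ outputs a point $p$ with $\|p-p_*\|_H^2\ge n^{-10}/2$ with probability at least $0.9$.*

*Proof.* Add a product at the output, so that the answers determine $q(p)$. We may assume that the algorithm is deterministic and makes $k'\le n/1000$ orthonormal queries.

Allow $\Gamma$ to have $\nu$ rows, and let $w$ be the first query. Rotating the rows so that $\Gamma w$ lies on the first axis gives
$$\Gamma^T\Gamma=(tw+g)(tw+g)^T+H'.$$
Here $t^2$ is chi-squared with $\nu$ degrees of freedom, $g$ is standard Gaussian on $w^\perp$, and $H'$ is Wishart on $w^\perp$ with $\nu-1$ degrees of freedom. The three are independent, and the answer reveals exactly $(t,g)$.

Iterating, as in [4], the transcript is a function of independent Gaussian vectors and chi-squared variables with $\nu,\dots,\nu-k'+1$ degrees of freedom. This function does not depend on $\nu$.

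We compare $\nu=n-1$ with $\nu=n+3$. The ratio of the chi-squared densities with $j+4$ and $j$ degrees of freedom is $x^2/(j(j+2))$. Its second moment under the latter is at most $(1+4/j)^2$. So the total variation distance between the two transcripts is at most
$$\tfrac12\big(e^{8k'/(n-k')}-1\big)^{1/2}<0.05.$$

For $\nu=n+3$, the inverse Wishart mean is $\mathbb E(\Gamma^T\Gamma)^{-1}=I/2$. By Markov's inequality, $H\succeq n^{-5}I$ with probability $1-o(1)$, and then $q\ge-n^{-11}/2$ everywhere. Hence, for $\nu=n-1$, we have $q(p)\ge-n^{-11}/2$ with probability at least $0.95-o(1)$.

For $\nu=n-1$, however, $\Gamma$ has a uniformly distributed unit kernel vector $\zeta$. So $q(p_*)\le-\delta\zeta_1^2/2\le-n^{-10}/2$ with probability $1-o(1)$. The identity $\|p-p_*\|_H^2=2(q(p)-q(p_*))$ completes the proof. ∎

### 4.2 A recursion that reads the schedule

Let $\bar p=p_*+2\mathbf 1\in[1,3]^n$. Put $m=\lceil19\log_2n\rceil$, $N=2^m$, $\omega=n^{-8}$ and $\beta=\beta_2$.

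Let $W$ be a standard Gaussian matrix with rows indexed by $(i,l)\in\{1,\dots,n\}\times\{1,\dots,N\}$ and columns indexed by $\{0,1\}^m$. Choose $\sigma\in\{0,1\}^m$ and $l_1,\dots,l_n\in\{1,\dots,N\}$ uniformly. All these choices are independent of each other and of $H$. Let $V$ have the entry $1+\bar p_i$ in position $((i,l_i),\sigma)$ for each $i$, and zeros elsewhere. The event
$$\mathcal E=\{H\preceq I\text{ and all entries of }W\text{ lie in }[-n,n]\}$$
has probability $1-o(1)$.

Let $S_j=2+(m-j+1)(6+\beta)$ and $\Lambda(t)=[1-4|t|]_+$. Define
$$\phi_0(s)=\Lambda(s-2),\qquad\phi_j(s)=\Lambda(s-S_j+2)-2+2[s-1]_+-2[s-2]_+\quad(1\le j\le m).$$
These functions are constant on $s\le1$. Their breakpoints form a set $\mathcal B\subset[1,\infty)$ of size $\mathcal O(m)$. With $g(s)=([s-\tau]_+)_{\tau\in\mathcal B}$, we can write $\phi_j(s)=\alpha_j(g(s))$, where $\alpha_j$ is affine with bounded coefficients. For $\sigma'\in\{0,1\}^m$, put
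$$d_{\sigma'}(w)=\sum_{j:\sigma'_j=0}w_j+\sum_{j:\sigma_j'=1}(1-w_j).$$

Consider the following update of $\xi=(s,g,w,z,v,p)$, whose six blocks we call *layers* $0,\dots,5$:
$$\begin{aligned}
s^+&=[s-1]_+,& g_\tau^+&=[s-\tau]_+,\\
w_j^+&=[w_j+\alpha_j(g)]_+,& z_{\sigma'}^+&=[2\alpha_0(g)-1-2d_{\sigma'}(w)]_+,\\
v^+&=[(\omega W+V)z-\mathbf 1]_+,\qquad& p_i^+&=\Big[p_i+\sum\nolimits_lv_{il}\Big]_+.
\end{aligned}\tag{9}$$
We use (9) in place of the projected gradient step of restarted FISTA, so its right side is evaluated at the extrapolated point. The starting point $\xi_0$ has $s=S_1$, $g=g(S_1)$ and all other layers zero.

The schedule consists of $m$ blocks followed by five runs of length one. Block $j$ is $(1,1,1,3)$ if $\sigma_j=1$, and $(3,1,1,1)$ if $\sigma_j=0$. The total length is $T=6m+5$.

**Lemma 4.2.** *On $\mathcal E$, the output satisfies $\|p-\bar p\|\le n^{-13/2}$. In the last step, and at any point whose layers $0,\dots,4$ vanish, the arguments of $[\cdot]_+$ in these five layers are at most $-1$.*

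*Proof.* Block $j$ starts with $s=S_j$. The values of $S_j-s$ at its six extrapolated points are
$$0,\,1,\,2,\,3,\,4,\,5+\beta\quad(\sigma_j=1),\qquad 0,\,1,\,2+\beta,\,3+\beta,\,4+\beta,\,5+\beta\quad(\sigma_j=0).$$
Since $\beta>1/4$, all the quantities $\alpha_i(g)$ vanish at all iterates of this block, with one exception. If $\sigma_j=1$, then $\alpha_j(g)=1$ after the third step.

In that case $w_j$ becomes $1$ in the fourth step. The only step with momentum is then the sixth, and neither $w$ nor any $\alpha_i(g)$ changes in the fifth. So block $j$ sets $w_j=\sigma_j$, leaves the other $w_i$ unchanged, and keeps $z$, $v$ and $p$ at zero.

After the blocks, $s=2$ and $w=\sigma$. The next four steps act as follows.

1. The first makes $\alpha_0(g)=1$.
2. The second makes $z$ the coordinate vector of $\sigma$, and makes $s$ and $g$ zero.
3. The third makes $w$ and $z$ zero. It sets $v_{il_i}=\bar p_i+\omega W_{(i,l_i),\sigma}$ and leaves the other entries of $v$ at zero.
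4. The fourth transfers these values to $p$ and makes $v$ zero.

The fifth step starts with layers $0,\dots,4$ equal to zero and does not change $p$. Both claims now follow from (9) and the bound $\omega n=n^{-7}$ on the noise. ∎

### 4.3 Realization as a least squares problem

Write (9) as $\xi^+=[(I-D+U)\xi+c]_+$. Here $D$ is the coordinate projector onto layers $1$, $3$ and $4$, and $U$ is strictly block lower triangular. On $\mathcal E$, the number $B=n^{20}$ bounds the Frobenius norm of $U$ and the norms of all iterates and extrapolated points in Lemma 4.2.

The matrix $U$ is not symmetric. We symmetrize it after scaling the layers so that the backward influence is negligible. Let $R_t$ multiply layer $i$ by $t^i$, and put $U_t=R_tUR_t^{-1}$. Then $\|U_t\|\le tB$ on $\mathcal E$ for $0<t\le1$.

Let $C$ be block diagonal, equal to $I-2D$ on layers $0,\dots,4$ and to $H$ on layer $5$. Set
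$$\eta=6^{-T}B^{-8},\qquad\gamma=\frac{\eta\delta}{4B},\qquad\xi_*=(0,\dots,0,\bar p),$$
$$Q=D+\eta C-U_\gamma-U_\gamma^T,\qquad f(x)=\tfrac12x^TQx-\langle R_\gamma(c+\eta C\xi_*),x\rangle.\tag{10}$$

**Lemma 4.3.** *On $\mathcal E$, the following statements hold for the minimization of $f$ over the nonnegative orthant:*

*a) $(\eta\delta/2)I\preceq Q\preceq I$, and the minimizer is $R_\gamma\xi_*$;*

*b) every feasible $x=R_\gamma\xi$ satisfies $f(x)-f_*\ge\frac14\eta\gamma^{10}\|p-\bar p\|_H^2$, where $p$ is the last layer of $\xi$;*

*c) restarted FISTA from $R_\gamma\xi_0$, with the schedule above, has error at most $\eta\gamma^{10}n^{-12}$.*

*Proof.* The block diagonal matrix $Q_0=D+\eta C$ has its spectrum in $[\eta\delta,1-\eta]$, and $\|Q-Q_0\|\le\eta\delta/2$. Hence $Q_0/2\preceq Q\preceq I$.

Positive diagonal scaling commutes with $[\cdot]_+$. In the variables $\xi=R_\gamma^{-1}x$, the projected gradient step is therefore
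$$\xi^+=[(I-D+U)\xi+c+e(\xi)]_+,\qquad e(\xi)=-\eta C(\xi-\xi_*)+U_{\gamma^2}^T\xi.\tag{11}$$
We have $\|e(\xi)\|\le3\eta B$ whenever $\|\xi\|\le B+1$. Also, the last layer of $e(\xi_*)$ is zero. By the last claim of Lemma 4.2, $\xi_*$ is a fixed point of (11). This proves a).

Statement b) follows from $f(x)-f_*\ge\frac12\|x-R_\gamma\xi_*\|_Q^2$ and $Q\succeq Q_0/2$.

For c), use the norm $|\xi|=\|R_{1/B}\xi\|$, which satisfies $B^{-5}\|\xi\|\le|\xi|\le\|\xi\|$. In this norm the map (9) is 2-Lipschitz. Let $\Delta_t$ be the largest distance, in this norm, between corresponding iterates of (9) and (11) up to step $t$. Extrapolation enlarges it by a factor of at most three. By induction, the extrapolated points of (11) have Euclidean norm at most $B+1$, and
$$\Delta_{t+1}\le6\Delta_t+3\eta B,\qquad\Delta_t\le\tfrac35(6^t-1)\eta B.$$

The Euclidean distance between corresponding iterates is thus at most $B^{-2}$. In the last step, which has no momentum, the arguments of $[\cdot]_+$ differ by at most $(B+1)B^{-2}+3\eta B<1$. By Lemma 4.2, layers $0,\dots,4$ of the output are exactly zero, and $\|p-\bar p\|\le n^{-6}$.

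Since $\bar p>0$, the gradient at the minimizer vanishes on layer $5$. The error is therefore $\frac12\eta\gamma^{10}\|p-\bar p\|_H^2$, and c) follows. ∎

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. For every sufficiently large $k$, there are $\varepsilon\in[k^{-C_0},1/k]$ and a distribution of NNLS instances, with at most $k^{C_0}$ variables and satisfying C.1 and C.2, such that:*

*a) on each instance, some schedule of length at most $C_0\ln k$ outputs an $\varepsilon$-solution;*

*b) every method with $k$ queries finds an $\varepsilon$-solution with probability less than $1/2$.*

*Proof.* Take $n=1000(k+2)$ and the instance (10), conditioned on $\mathcal E$. Put $\varepsilon'=\eta\gamma^{10}n^{-12}$. The initial distance is at most $2B$, so rescaling gives C.2 with $\varepsilon=\varepsilon'/(4B^2)$. Since $T=\mathcal O(\log n)$, both $1/\varepsilon$ and the dimension are polynomial in $k$. Lemma 4.3(c) gives a).

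Because $Q\succ0$, the function $f$ equals $\frac12\|Ax-b\|^2-\frac12\|b\|^2$ with $A=Q^{1/2}$ and a suitable $b$, which is bounded uniformly on $\mathcal E$. By appending a zero row to $A$ and one entry to $b$, we can make $\|b\|$ the same for all instances. The NNLS oracle then reveals nothing beyond the oracle of $f$.

For b), drop the conditioning, and compare with the experiment in which $V$ is replaced by zero. There, the oracle can be simulated with $k+1$ products with $H$. One is needed per query, and one more gives $H\bar p=\delta(1,0,\dots,0)^T+2H\mathbf 1$. By Lemma 4.1, the last layer $p$ of the scaled output satisfies
$$\|p-\bar p\|_H^2\ge n^{-10}/2\tag{12}$$
with probability at least $0.9$.

It remains to show that the two experiments are close. Fix $H$, $\sigma$, the $l_i$ and the randomness of the method. Each query is answered from one right product and one left product with $\omega W+V$, and we reveal both. Let $\Pi_1$ and $\Pi_2$ project onto the spans of the right and left query vectors. Each has rank at most $k$.

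Orthonormalize the revealed linear functionals of the matrix in the order in which they appear. Given the past, each is Gaussian with variance $\omega^2$. Its means in the two experiments differ by its value at $V$. By the chain rule, the relative entropy of the transcript without $V$, with respect to the transcript with $V$, is at most
$$\frac1{2\omega^2}\,\mathbb E_0\big(\|V\Pi_1\|_F^2+\|\Pi_2V\|_F^2\big),$$
where $\mathbb E_0$ refers to the experiment without $V$.

In that experiment the projectors are independent of $\sigma$ and the $l_i$. The matrix $V$ has one nonzero column, containing $n$ nonzero entries of size at most $4$. Averaging over $\sigma$ bounds the first term by $16nk/N$. The Cauchy–Schwarz inequality and averaging over the $l_i$ give the same bound for the second. The average relative entropy is thus at most $16nk/(\omega^2N)\le16/n$.

By Pinsker's inequality, (12) holds in the true experiment with probability at least $0.9-o(1)$. The same is true after conditioning on $\mathcal E$. By Lemma 4.3(b), the error is then at least $\eta\gamma^{10}n^{-10}/8>\varepsilon'$. ∎

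## 5 Conclusions

Our lower bounds use schedules that succeed from the given starting point. If good schedules exist from every point of the initial sublevel set, the exponential gap disappears. The proof is the usual restart argument [15, 16].

**Proposition 5.1.** *Assume C.1 and $2\varepsilon<f(u_0)-f_*<\infty$. Suppose that, from every $u\in X$ with $f(u)\le f(u_0)$, some schedule of length at most $T$ outputs an $\varepsilon$-solution. Then restarting every $4T$ iterations finds a $2\varepsilon$-solution within $\mathcal O\big(T\log((f(u_0)-f_*)/\varepsilon)\big)$ iterations.*

*Proof.* Let $u$ be such a point, with $\Delta=f(u)-f_*>2\varepsilon$. The standard inequality for a projected gradient step gives
$$f(y_{j+1})+\tfrac12\|y_{j+1}-y_j\|^2\le f(y_j)+\tfrac12\beta_j^2\|y_j-y_{j-1}\|^2.$$
So every increment of every schedule started at $u$ has norm at most $\sqrt{2\Delta}$. Hence an $\varepsilon$-solution lies within distance $T\sqrt{2\Delta}$ of $u$. By (1), a run of length $4T$ reduces the error to at most $\varepsilon+\Delta/4\le3\Delta/4$. ∎

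A speedup that restarts provide throughout the sublevel set can therefore be recovered up to a logarithmic factor. A speedup available only from the given point may take exponentially many queries to match, for the methods of [11] and for any other first-order method.

The instances above are adversarial and high-dimensional, and they say nothing against the observed performance of restart heuristics. Two quantitative questions remain open: the best exponent of $\mathcal S$ in Theorem 3.4, and the best power of $1/\varepsilon$ for NNLS.
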